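# Overconfidence of the Extended Kalman Update under Gaussian Priors via Operating-Point Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear extensions of the Kalman filter often report a covariance that is smaller than their actual error. Jiang, Shi, and Moura proved this tendency by assuming that the approximated moments are unbiased random estimates of the true ones. We prove overconfidence for the moments that the extended Kalman filter (EKF) actually computes. We consider one measurement update with Gaussian prediction error and Gaussian noise, averaged over a shift-invariant operating point, such as a uniform phase or a position over stationary terrain. For every non-affine, continuously differentiable measurement function with square-integrable Jacobian, the mean squared error normalized by the EKF covariance exceeds the state dimension. This holds in every dimension, at every noise level, and for every state estimator, including the exact posterior mean. For Kalman-type state updates, we bound the excess from below with an optimal coefficient, and we treat Gaussian operating points up to an explicit correction. For smooth periodic Jacobians and small noise, a randomly oriented unscented filter with parameter $\kappa$ in dimension $n$ has, to leading order, $(2-\kappa)/(n+2)$ times the excess of the EKF.

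## 1 Introduction

The Kalman filter (KF) returns a state estimate together with a covariance matrix. For a correctly specified linear system, that matrix equals the covariance of the estimation error.

For nonlinear systems, the moments needed in the update must be approximated. The extended Kalman filter (EKF) and the second-order EKF (EKF2) use Taylor expansions at the predicted state. The unscented Kalman filter (UKF) [1] and the cubature Kalman filter (CKF) [2] use sigma points. All four insert their approximations into the linear update formulas, and the reported covariance is often too small.

Jiang, Shi, and Moura [3, Theorem 1] gave a general explanation. If the approximated cross-covariance and innovation covariance are unbiased random matrices, and the predicted covariance is not overestimated on average, then the updated covariance is underestimated on average. A related bias is known for ensemble filters [4], [5, Section 6.2], where sampling supplies the randomness. For a deterministic filter, unbiasedness is a modeling assumption, and [3] notes that it may fail.

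Later work treats deterministic filters with quadratic measurement functions. Theorem 2 of [6] shows that the EKF then underestimates the measurement covariance under radially symmetric priors. Proposition 3 of [7] compares the reported and true moments exactly under Gaussian priors. In both cases the EKF cross-covariance is exact. For a general measurement function, its error can have either sign and matters at the same order as the curvature. We know of no earlier result that determines the net sign in this case.

In this paper, we determine that sign by averaging over the operating point of the filter. All results concern one measurement update. The contributions are as follows.

- For Gaussian errors and a shift-invariant operating point, the EKF covariance is overconfident in normalized mean square for every non-affine $C^1$ measurement function with square-integrable Jacobian. This remains true whichever state estimator is used (Theorem 2).
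- For Kalman-type state updates, we quantify the excess. We also allow non-Gaussian measurement noise, Gaussian scale-mixture priors, and, up to an explicit correction, Gaussian operating points (Theorem 3).
- For smooth periodic Jacobians and small noise, the randomly oriented UKF is overconfident if $\kappa<2$ and conservative if $\kappa>2$ (Theorem 4).

Section 2 states and proves these results. Section 3 uses examples to show which restrictions cannot be removed. Section 4 concludes.

## 2 Method

### 2.1 General formulation of the measurement update

We omit the time index. Let $m\in\mathbb R^n$ be the predicted state, also called the operating point, and let

$$x=m+e,\qquad z=h(x)+v\in\mathbb R^p. \tag{1}$$

The function $h$ is continuously differentiable with Jacobian $H$. The pair $(h,m)$ is known to the filter and may be random. The prediction error $e$ and the noise $v$ have zero means and fixed covariances $P\succ0$ and $R\succ0$. The three objects $e$, $v$, and $(h,m)$ are independent. Matrix norms and inner products are Frobenius.

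Define

$$Y(y):=P^{-1}+H(y)^TR^{-1}H(y).$$

The EKF reports the updated covariance $P_{\rm est}=Y(m)^{-1}$. A *state estimator* $\hat x$ is any measurable function of $(z,h,m)$, and its actual error matrix is

$$P_{\rm ac}:=\mathbb E[(x-\hat x)(x-\hat x)^T\mid h,m].$$

The estimator is of *Kalman type* if $\hat x=m+K(z-\hat z)$, where $K$ and $\hat z$ depend only on $(h,m)$. Subtracting the conditional bias gives another estimator of the same class. Hence the lower bounds in Theorems 2 and 3 also hold for the centered covariance used in [3].

We measure consistency by the mean normalized estimation error squared,

$$\mathcal N:=\mathbb E[(x-\hat x)^TP_{\rm est}^{-1}(x-\hat x)]=\mathbb E\operatorname{tr}(P_{\rm est}^{-1}P_{\rm ac}). \tag{2}$$

The ratio $\mathcal N/n$ is the population value of the ANEES metric in the experiments of [3]. A report is overconfident if $\mathcal N>n$ and conservative if $\mathcal N<n$. Invertible linear changes of the coordinates of $x$ and $z$ leave $\mathcal N$ unchanged.

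### 2.2 The unbiased-moment argument and its limitation

Fix $(h,m)$. Let $C=\operatorname{Cov}(x,z)$ and $S=\operatorname{Var}(z)$, and put

$$\Gamma=\begin{bmatrix}P&C\\C^T&S\end{bmatrix},\qquad F(\Gamma,K)=\begin{bmatrix}I&-K\end{bmatrix}\Gamma\begin{bmatrix}I&-K\end{bmatrix}^T.$$

Thus $F(\Gamma,K)$ is the true error covariance under the gain $K$. Its minimum is $P_{\rm op}=F(\Gamma,K_{\rm op})$, where $K_{\rm op}=CS^{-1}$. A conventional filter uses an approximation $\hat\Gamma$ with blocks $\hat P$, $\hat C$, and $\hat S\succ0$. It selects $\hat K=\hat C\hat S^{-1}$ and reports $F(\hat\Gamma,\hat K)$.

Theorem 1 of [3] states that $\mathbb E[F(\Gamma,\hat K)-F(\hat\Gamma,\hat K)]\succeq0$ when $\mathbb E\hat C=C$, $\mathbb E\hat S=S$, and $\mathbb E\hat P\preceq P$. We will need the following elementary extension, which has a one-sided hypothesis and gives the gap exactly.

**Proposition 1.** *Suppose that $\mathbb E\hat\Gamma\preceq\Gamma$ and that the expectations below are finite. Let $\tilde K=\hat K-K_{\rm op}$. Then $\mathbb EF(\hat\Gamma,\hat K)\preceq P_{\rm op}$, and*

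$$\mathbb E[F(\Gamma,\hat K)-F(\hat\Gamma,\hat K)]=F(\Gamma-\mathbb E\hat\Gamma,K_{\rm op})+\mathbb E[\tilde K(S+\hat S)\tilde K^T]\succeq0. \tag{3}$$

**Proof.** The standard completion of squares (see [7, Proposition 1]) gives

$$F(\Gamma,\hat K)=P_{\rm op}+\tilde KS\tilde K^T,\qquad F(\hat\Gamma,\hat K)=F(\hat\Gamma,K_{\rm op})-\tilde K\hat S\tilde K^T.$$

Take expectations, and use that $F(\cdot,K_{\rm op})$ is linear and order preserving. ∎

For the EKF, $\hat\Gamma$ is determined by $(h,m)$. Once these are fixed, its moments are unbiased only if they are exact. We therefore use a different source of randomness.

**Assumption 1 (shift-invariant operating point).** *For every $y\in\mathbb R^n$, the fields $H(m+y+\cdot)$ and $H(m+\cdot)$ have the same law, and $\mathbb E\|H(m)\|^2<\infty$.*

Assumption 1 holds in two common situations.

1. The function $h$ is deterministic, $H$ is periodic with respect to a full-rank lattice, and $m$ is uniform on a period cell.
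2. The function $h$ is a known realization of a random field with stationary, square-integrable Jacobian, such as a terrain map, and $m$ is independent of it. The field need not be Gaussian.

This averaging does not restore the hypothesis of [3]. For Gaussian $e$, the Gaussian Poincaré inequality and Assumption 1 give

$$\mathbb ES\preceq R+\mathbb E[H(x)PH(x)^T]=R+\mathbb E[H(m)PH(m)^T]=\mathbb E\hat S,$$

with equality only if $h$ is almost surely affine. So the EKF *overestimates* the innovation covariance on average. We show next that its state covariance is overconfident nonetheless.

### 2.3 Overconfidence of the EKF covariance for every state estimator

**Theorem 2.** *Suppose that $e$ and $v$ are Gaussian and that Assumption 1 holds. Let $P_{\rm est}$ be the EKF covariance. Then every state estimator satisfies*

$$\mathbb E\operatorname{tr}\big[P_{\rm est}^{-1}(P_{\rm ac}-P_{\rm est})\big]\ge0,\qquad\text{that is,}\qquad \mathcal N\ge n. \tag{4}$$

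*Equality holds if and only if, almost surely, $h$ is affine and $\hat x$ is the KF estimate.*

**Proof.** Let $\xi\sim N(0,P/2)$ be independent of everything else, and write $\mathbb E_\xi$ for the average over $\xi$ alone. Define

$$\bar Y(y):=\mathbb E_\xi Y(y+\xi),\qquad P_{\rm B}:=\mathbb E[\operatorname{Var}(x\mid z,h,m)\mid h,m].$$

By Assumption 1, $\bar Y(m+y)$ is almost surely finite for each $y$, and so is $\mathbb E[\|H(x)\|^2\mid h,m]$. The optimality of the posterior mean and Lemma 5 in Appendix A give

$$P_{\rm ac}\succeq P_{\rm B}\succeq\mathbb E_\xi[\bar Y(m+\xi)^{-1}]. \tag{5}$$

For each fixed $y$, Assumption 1 with the shift $-y$ gives

$$\mathbb E\operatorname{tr}[Y(m)\bar Y(m+y)^{-1}]=\mathbb E\operatorname{tr}[Y(m-y)\bar Y(m)^{-1}].$$

Both integrands are nonnegative, so we may integrate over the law of $\xi$ in either order. That law is symmetric, and hence $\mathbb E_\xi Y(m-\xi)=\bar Y(m)$. Therefore

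$$\mathcal N\ge\mathbb E\operatorname{tr}[Y(m)\bar Y(m+\xi)^{-1}]=\mathbb E\operatorname{tr}[\bar Y(m)\bar Y(m)^{-1}]=n.$$

Since $Y(m)\succ0$, equality forces both inequalities in (5) to be equalities almost surely. The second then makes $h$ affine, by Lemma 5. The first makes $\hat x$ the posterior mean, which is the KF estimate. The converse is the exactness of the linear KF. ∎

Taking $\hat x$ to be the posterior mean shows that the EKF covariance is too small, in the sense of (2), for the exact Bayesian posterior. No better gain, iteration, or particle approximation can remove the overconfidence while this covariance is kept. This supports the decision in [3] to modify the covariance update.

If the filter carries an understated predicted covariance $0\prec\hat P\preceq P$, then $P_{\rm est}^{-1}$ only increases, and (4) still holds.

### 2.4 The size of the gap for Kalman-type updates

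With $\xi$ as above, define

$$B(y):=\mathbb E_\xi H(y+\xi),\qquad \Pi(y):=\big(P^{-1}+B(y)^TR^{-1}B(y)\big)^{-1}.$$

Put $c=m+\xi$. We measure the nonlinearity by

$$D:=\mathbb E\big\|R^{-1/2}\big(H(m)-B(c)\big)\Pi(c)^{1/2}\big\|^2. \tag{6}$$

**Theorem 3.** *Let $P_{\rm est}$ be the EKF covariance, and let $\hat x$ be any Kalman-type estimator. The noise $v$ need not be Gaussian.*

*(a) If $e$ is Gaussian and Assumption 1 holds, then $\mathcal N\ge n+D$.*

*(b) Let $e$ be Gaussian, and let $h$ be deterministic with polynomially bounded Jacobian. In place of Assumption 1, let $m\sim N(\mu,\Sigma)$ with $\Sigma\succ P/2$. Put $\ell=\min(n,p)$ and $\delta=1-\det(I-\tfrac12\Sigma^{-1}P)$. Then*

$$\mathcal N\ge n+D-2\sqrt{\ell\delta D}\ge n-\ell\delta. \tag{7}$$

*In particular, $\mathcal N>n$ whenever $D>4\ell\delta$.*

*(c) Let Assumption 1 hold, and let $e=\sqrt s\,e_0$, where $e_0\sim N(0,P)$ and $s>0$ is independent with $\mathbb Es=1$. Then $\mathcal N\ge n$.*

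*In (a) and (b), $D=0$ if and only if $h$ is almost surely affine.*

**Proof.** For (a) and (b), choose coordinates in which $P=I$ and $R=I$. We first construct random moments that satisfy the hypothesis of Proposition 1.

Fix $(h,m)$, and let $x'$ be an independent copy of $x$. Set

$$c=\frac{x+x'}2,\qquad d=\frac{x-x'}{\sqrt2},\qquad u=\frac{h(x)-h(x')}{\sqrt2}.$$

Then $c\sim N(m,I/2)$ and $d\sim N(0,I)$ are independent. Gaussian integration by parts in $d$ gives

$$\mathbb E[ud^T\mid c]=\tfrac12\mathbb E[H(x)+H(x')\mid c]=B(c).$$

Expanding $\mathbb E[(u-B(c)d)(u-B(c)d)^T\mid c]\succeq0$ yields $\mathbb E[uu^T\mid c]\succeq B(c)B(c)^T$. Also, $\mathbb E[uu^T]=\operatorname{Var}(h(x))$. It follows that

$$S\succeq I+\mathbb E[B(c)B(c)^T],\qquad C=\mathbb EH(x)^T=\mathbb EB(c)^T.$$

Hence Proposition 1 applies to $\hat P=I$, $\hat C=B(c)^T$, and $\hat S=I+B(c)B(c)^T$. The report for these moments is $\Pi(c)$, so

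$$P_{\rm ac}\succeq P_{\rm op}\succeq\mathbb E_\xi\Pi(m+\xi).$$

Now average over $(h,m)$ as well. Put $U=B(c)\Pi(c)^{1/2}$ and $X=(H(m)-B(c))\Pi(c)^{1/2}$. The singular values of $U$ are below one, so $\|U\|^2\le\ell$. Expanding $Y(m)=I+H(m)^TH(m)$ around $B(c)$ gives

$$\operatorname{tr}[Y(m)\Pi(c)]=n+2\langle U,X\rangle+\|X\|^2.$$

Since $\mathbb E\|X\|^2=D<\infty$, we obtain

$$\mathcal N\ge n+D+2\,\mathbb E\langle U,X\rangle. \tag{8}$$

For (a), shift by $-\xi$ as in the proof of Theorem 2. Because $\mathbb E_\xi H(m-\xi)=B(m)$,

$$\mathbb E\langle U,X\rangle=\mathbb E\operatorname{tr}\big[(H(m-\xi)-B(m))\Pi(m)B(m)^T\big]=0.$$

For (b), let $\pi$ and $\varphi$ be the densities of $m$ and $\xi$, so that $(m,c)$ has density $\pi(m)\varphi(c-m)$. Define

$$\psi(c):=\Big(\int\frac{\varphi(c-y)}{\pi(y)}\,dy\Big)^{-1},\qquad L:=\frac{\psi(c)}{\pi(m)}.$$

Integrating over $m$ first shows that $\mathbb EL=\mathbb EL^2=\int\psi$. In an eigenbasis of $\Sigma$ centered at $\mu$, the function $\psi$ is a product. The factor belonging to an eigenvalue $\lambda_i>1/2$ is $1-1/(2\lambda_i)$ times the density of $N(0,\lambda_i-1/2)$. Hence $\int\psi=1-\delta$, and $\mathbb E(1-L)^2=\delta$.

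The definition of $B$ gives $\int\varphi(c-m)(H(m)-B(c))\,dm=0$ for each $c$. Thus $\mathbb E[L\langle U,X\rangle]=0$, and the Cauchy–Schwarz inequality gives

$$|\mathbb E\langle U,X\rangle|=|\mathbb E[(1-L)\langle U,X\rangle]|\le\sqrt{\ell\delta D}.$$

Substitution into (8) proves the first inequality in (7). The second is $(\sqrt D-\sqrt{\ell\delta})^2\ge0$.

For (c), let $P_{\rm ac}^{(s)}$ be the error matrix of the same estimator when the prior is $N(m,sP)$ and the noise covariance is $sR$. The noise contributes exactly $sKRK^T$, and $\mathbb Es=1$. Therefore $P_{\rm ac}=\mathbb E_sP_{\rm ac}^{(s)}$. The EKF covariance for the scaled model is $sP_{\rm est}$, so (a) gives $\mathbb E\operatorname{tr}(P_{\rm est}^{-1}P_{\rm ac}^{(s)})\ge sn$ for each fixed $s$. Averaging over $s$ proves (c).

Finally, suppose that $D=0$. In (a), a shift gives $H(m-\xi)=B(m)$ almost surely. In (b), $H(m)=B(c)$ for almost every pair $(m,c)$. In both cases $H$ is constant, by continuity. The converse is immediate. ∎

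Part (b) needs no periodicity, and $\delta$ depends on neither $h$ nor $R$. For example, take $n=2$, $p=1$, and $\Sigma=100P$. Then $\mathcal N\ge1.99$ for every admissible $h$, and $\mathcal N>2$ once $D\ge0.04$. The generator, pendulum, and battery measurement functions of [3] all have polynomially bounded Jacobians. Part (c) includes Student-$t$ priors with finite covariance.

### 2.5 Extension to sigma-point filters

For $\kappa>-n$, the UKF of [1] uses the point $m$ with weight $\kappa/(n+\kappa)$ and the points $m\pm\sqrt{n+\kappa}\,P^{1/2}u_i$ with weights $1/(2(n+\kappa))$. Here $u_1,\dots,u_n$ is an orthonormal basis. The CKF is the case $\kappa=0$.

We call the filter *randomly oriented* if the basis is Haar distributed and independent of everything else. Random rotations are used in stochastic integration filters [8], and rotation-averaged CKF moments for quadratic functions appear in [6]. Below, each filter is evaluated with its own estimate and its own covariance, and $\mathcal N$ includes the average over the basis.

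**Theorem 4.** *Let $h$ be deterministic, smooth, and non-affine, with periodic Jacobian, and let $m$ be uniform on a period cell. Let $e$ and $v$ be Gaussian with $P=\varepsilon^2P_0$ and $R=\varepsilon^2R_0$. There is a constant $G>0$, depending only on $(h,P_0,R_0)$, such that as $\varepsilon\to0$,*

$$\mathcal N_{\rm EKF}=n+G\varepsilon^2+O(\varepsilon^3),\qquad \mathcal N_{\rm UKF}=n+\frac{2-\kappa}{n+2}\,G\varepsilon^2+O(\varepsilon^3) \tag{9}$$

*for the randomly oriented UKF with any fixed $\kappa>-n$.*

**Proof.** Choose coordinates in which $P_0=I$ and $R_0=I$. Put $t=e/\varepsilon\sim N(0,I)$, and evaluate all derivatives at $m$. With $q(t)=\frac12h''[t,t]$,

$$h_\varepsilon(t):=\frac{h(m+\varepsilon t)-h(m)}{\varepsilon}=Ht+\varepsilon q(t)+\frac{\varepsilon^2}6h'''[t,t,t]+O(\varepsilon^3\|t\|^4).$$

By periodicity, all remainders are uniform in $m$ and in the basis.

Write the moments computed by a filter as

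$$\hat z=h(m)+\varepsilon b,\qquad \hat C=\varepsilon^2A^T,\qquad \hat S=\varepsilon^2(I+AA^T+\Omega).$$

Its gain is $K=A^T(I+AA^T+\Omega)^{-1}$. It reports $\varepsilon^2\Lambda$, where

$$\Lambda=I-KA=\Lambda\Lambda^T+K(I+\Omega)K^T.$$

With $r(t)=h_\varepsilon(t)-b-At$, the error is $x-\hat x=\varepsilon(\Lambda t-Kr)-Kv$. Taking second moments gives the exact identity

$$\operatorname{tr}(P_{\rm est}^{-1}P_{\rm ac})-n=-2\operatorname{tr}\big(K\,\mathbb E_t[rt^T]\big)+\operatorname{tr}\big[K^T\Lambda^{-1}K\,(\mathbb E_t[rr^T]-\Omega)\big]. \tag{10}$$

Both filters have $A=H+O(\varepsilon^2)$ and $\Omega=O(\varepsilon^2)$. Hence $K=K_0+O(\varepsilon^2)$ and $K^T\Lambda^{-1}K=HK_0+O(\varepsilon^2)$, where $K_0=H^T(I+HH^T)^{-1}$. Let $\bar q=\mathbb E_tq$ and $Q=\mathbb E_t[qq^T]$, and let $\Delta H$ be the entrywise Laplacian of $H$.

The EKF has $b=0$, $A=H$, and $\Omega=0$. Up to $O(\varepsilon^3)$, we have $\mathbb E_t[rt^T]=\frac12\varepsilon^2\Delta H$ and $\mathbb E_t[rr^T]=\varepsilon^2Q$. This gives the first expansion in (9), with

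$$G=\mathbb E_m\big[\operatorname{tr}(HK_0Q)-\operatorname{tr}(K_0\Delta H)\big]. \tag{11}$$

For the UKF, let $t_j$ and $w_j$ be the normalized sigma points and weights. Their odd moments vanish, and their second moment is $I$. Their fourth-moment tensor is $(n+\kappa)\sum_iu_i^{\otimes4}$. Since $\mathbb Eu_i^{\otimes4}=\mathbb Et^{\otimes4}/(n(n+2))$, its Haar average is $\theta\,\mathbb Et^{\otimes4}$, where $\theta=(n+\kappa)/(n+2)$. The filter has

$$b=\sum_jw_jh_\varepsilon(t_j),\qquad A=\sum_jw_jh_\varepsilon(t_j)t_j^T,\qquad \Omega=\sum_jw_jr(t_j)r(t_j)^T.$$

Thus $b=\varepsilon\bar q+O(\varepsilon^3)$, and the leading term of $r$ is $\varepsilon(q-\bar q)$. Write $\mathbb E_u$ for the Haar average. Up to $O(\varepsilon^3)$,

$$\mathbb E_uA=H+\tfrac12\theta\varepsilon^2\Delta H,\qquad \mathbb E_u\Omega=\varepsilon^2(\theta Q-\bar q\bar q^T),\qquad \mathbb E_t[rr^T]=\varepsilon^2(Q-\bar q\bar q^T).$$

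Consequently, to the same order,

$$\mathbb E_u\mathbb E_t[rt^T]=\tfrac12(1-\theta)\varepsilon^2\Delta H,\qquad \mathbb E_u\big(\mathbb E_t[rr^T]-\Omega\big)=(1-\theta)\varepsilon^2Q.$$

Both terms of (10) are therefore multiplied by $1-\theta=(2-\kappa)/(n+2)$. This proves the second expansion.

It remains to show that $G>0$. We have $B(m+\xi)-H(m)=\sum_j\xi_j\partial_jH+O(\varepsilon^2+\|\xi\|^2)$, where $\xi\sim N(0,\varepsilon^2I/2)$. Hence

$$D=\frac{\varepsilon^2}2\sum_j\mathbb E_m\big\|\partial_jH\,(I+H^TH)^{-1/2}\big\|^2+O(\varepsilon^3). \tag{12}$$

The coefficient of $\varepsilon^2$ is positive because $h$ is not affine. By Theorem 3(a), $G$ is at least this coefficient. ∎

In this regime, the randomly oriented CKF is always overconfident. To leading order, it retains the fraction $2/(n+2)$ of the EKF's excess.

### 2.6 Relationship to Bayesian Cramér–Rao bounds

For fixed $(h,m)$, the van Trees inequality [9] gives $P_{\rm B}\succeq(\mathbb EY(x))^{-1}$. This is too weak for Theorem 2. For example, take $n=1$, $P=1$, $Y(y)=2(1+\eta\cos y)$, and $m$ uniform on $[0,2\pi]$. With $\gamma=e^{-1/2}$, the resulting lower bound on $\mathcal N$ is

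$$\mathbb E_m\frac{1+\eta\cos m}{1+\gamma\eta\cos m}=1-\tfrac12\gamma(1-\gamma)\eta^2+O(\eta^3),$$

which is below one for small $\eta\neq0$.

Lemma 5 moves half of the Gaussian average outside the inverse without changing the prior information $P^{-1}$. Its proof combines two established ideas. The first is to apply a covariance inequality conditionally and then average, as in [10]. The second is to rotate two independent Gaussian copies, as in the work of Lieb [11] and of Geng and Nair [12]. We are not aware of an earlier statement of the resulting bound.

## 3 Results

We now test the limits of the theorems on scalar examples. Unless stated otherwise, $h(x)=ax+\eta\sin x$, $P=R=\varepsilon^2$, both errors are Gaussian, and $m$ is uniform on $[0,2\pi]$. Put $\rho=H^2/(1+H^2)$.

In the notation of Theorem 4, $HK_0=\rho$, $Q=\frac34(h'')^2$, and $Q-\bar q^2=\frac12(h'')^2$. Integration by parts over a period gives $-\mathbb E_m[f(H)h''']=\mathbb E_m[f'(H)(h'')^2]$ for smooth $f$. In particular,

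$$-\mathbb E_m[K_0h''']=\mathbb E_m\big[(1-\rho)(1-2\rho)(h'')^2\big]. \tag{13}$$

### 3.1 Sharpness of the lower bound

Use the EKF gain and covariance with the corrected prediction $b=\varepsilon\bar q$. Equations (10), (12), and (13) give, up to $O(\varepsilon^3)$,

$$\mathcal N-1=\varepsilon^2\,\mathbb E_m\Big[\Big(\frac\rho2+(1-\rho)(1-2\rho)\Big)(h'')^2\Big],\qquad D=\varepsilon^2\,\mathbb E_m\Big[\frac{1-\rho}2(h'')^2\Big].$$

Take $a=1$, and let $\varepsilon\to0$ and then $\eta\to0$. Since $\rho\to1/2$ uniformly, $(\mathcal N-1)/D\to1$. Thus the coefficient of $D$ in Theorem 3(a) cannot be increased.

### 3.2 Necessity of normalizing and averaging

For the EKF, multiply (10) by $P_{\rm est}=\varepsilon^2(1-\rho)$ and integrate by parts with $f(H)=H/(1+H^2)^2$. This gives

$$\mathbb E[P_{\rm ac}-P_{\rm est}]=\varepsilon^4\,\mathbb E_m\Big[(1-\rho)\Big(\frac{3\rho}4+(1-\rho)(1-4\rho)\Big)(h'')^2\Big]+O(\varepsilon^5).$$

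For $a=1$, the coefficient of $\varepsilon^4$ is $-\eta^2/32+O(\eta^3)$, which is negative for small $\eta\ne0$. So the unweighted conclusion of [3, Theorem 1] can fail for the EKF under Assumption 1. The weight $P_{\rm est}^{-1}$ in (4) cannot be dropped.

The average over $m$ cannot be dropped either. For $a=1$, $0<\eta<1$, and $m=\pi$, we have $h''=0$, $h'''=\eta$, and $K_0>0$. Then (10) equals $-K_0\eta\varepsilon^2+O(\varepsilon^3)$, which is negative for small $\varepsilon$.

### 3.3 Other priors and other filters

Theorem 2 does not hold for arbitrary priors. Take $h(x)=x$, $e=\pm1$ with equal probabilities, and $v\sim N(0,1)$. The posterior mean $m+\tanh(z-m)$ is strictly more accurate than the KF estimate, so it has $\mathcal N<1$.

EKF2 has $b=\varepsilon\bar q$, $A=H$, and $\Omega=\varepsilon^2(Q-\bar q^2)$. By (10), its excess $\mathcal N-1$ is $\varepsilon^2$ times (13), up to $O(\varepsilon^3)$. For $\eta\ne0$ and small $\varepsilon$, it is therefore overconfident if $|H|<1$ everywhere, and conservative if $|H|>1$ everywhere.

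Finally, the CKF is not overconfident at every noise level. Take $P=R=1$, $h(x)=\eta\sin\omega x$, and $m$ uniform over a period. The CKF slope is $A=\eta\sin\omega\cos\omega m$, whereas $\mathbb E_t[h(m+t)t]=\eta\omega e^{-\omega^2/2}\cos\omega m$. Identity (10) with $\varepsilon=1$ gives

$$\mathcal N_{\rm CKF}-1=\eta^2\sin\omega\,\big(\sin\omega-\omega e^{-\omega^2/2}\big)+O(\eta^4).$$

This is negative when $\omega$ is slightly below $\pi$ and $\eta\neq0$ is small.

## 4 Conclusion

We proved overconfidence of the EKF update without assuming that its moments are unbiased. With Gaussian errors and a shift-invariant operating point, the reported covariance is too small in normalized mean square for every admissible non-affine measurement function and every state estimator. For Kalman-type updates the excess has an explicit lower bound. For randomly oriented unscented filters with smooth periodic Jacobians, its leading small-noise term changes sign at $\kappa=2$. These results cover a single update. Their extension to the full recursion remains open, because the prediction error is then non-Gaussian and depends on the operating point.

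## Appendix A. Supplementary proof for Theorem 2

**Lemma 5.** *Fix $m$ and a continuously differentiable $h$. Let $x\sim N(m,P)$ and $v\sim N(0,R)$ be independent, let $z=h(x)+v$, and suppose that $\mathbb E\|H(x)\|^2<\infty$. With $\xi\sim N(0,P/2)$ and $\bar Y(y)=\mathbb E_\xi Y(y+\xi)$,*

$$\mathbb E[\operatorname{Var}(x\mid z)]\succeq\mathbb E_\xi[\bar Y(m+\xi)^{-1}]. \tag{A.1}$$

*Equality holds only if $h$ is affine.*

**Proof.** Choose coordinates in which $P=I$ and $R=I$. Let $g(z)=\mathbb E[x\mid z]$, and let $(x',v',z')$ be an independent copy of $(x,v,z)$. Set

$$c=\frac{x+x'}2,\qquad d=\frac{x-x'}{\sqrt2},\qquad w=d-\frac{g(z)-g(z')}{\sqrt2}.$$

The vectors $c\sim N(m,I/2)$ and $d\sim N(0,I)$ are independent. The errors $x-g(z)$ and $x'-g(z')$ are independent and centered, so

$$\mathbb E[ww^T]=\mathbb E[\operatorname{Var}(x\mid z)]. \tag{A.2}$$

Given $c$, the density $f$ of $(d,z,z')$ is proportional to

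$$\exp\Big(-\tfrac12\|d\|^2-\tfrac12\|z-h(c+d/\sqrt2)\|^2-\tfrac12\|z'-h(c-d/\sqrt2)\|^2\Big).$$

Its negative score in $d$ is

$$\zeta:=-\nabla_d\log f=d-\frac{H(x)^Tv-H(x')^Tv'}{\sqrt2}.$$

Given $c$, each of $x$ and $x'$ has law $N(c,I/2)$. The noises are centered and are independent of each other and of $(x,x')$. Therefore

$$\mathbb E[\zeta\zeta^T\mid c]=I+\tfrac12\mathbb E[H(x)^TH(x)+H(x')^TH(x')\mid c]=\bar Y(c). \tag{A.3}$$

In particular, $\zeta$ is square integrable.

It follows that, for almost every $(c,z,z')$, the $C^1$ functions $f$ and $d_if$ are integrable in $d$, and so are their gradients. These gradients thus integrate to zero, which gives

$$\mathbb E[\zeta\mid c,z,z']=0,\qquad \mathbb E[d\zeta^T\mid c,z,z']=I.$$

Since $w-d$ is a function of $(z,z')$, we obtain $\mathbb E[w\zeta^T\mid c]=I$. Together with (A.3), this yields

$$\mathbb E\big[(w-\bar Y(c)^{-1}\zeta)(w-\bar Y(c)^{-1}\zeta)^T\big]=\mathbb E[ww^T]-\mathbb E[\bar Y(c)^{-1}].$$

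The left side is positive semidefinite, and $c$ has the law of $m+\xi$. By (A.2), this proves (A.1).

Now suppose that equality holds. Then $\bar Y(c)w=\zeta$ almost surely. The vector $(x,x',z,z')$ has a positive density, so for Lebesgue-almost every value,

$$\bar Y(c)\big(x-x'-g(z)+g(z')\big)=x-x'-H(x)^T(z-h(x))+H(x')^T(z'-h(x')).$$

Fix one triple $(x,x',z')$ for which this holds for almost every $z$. Then $g(z)=Mz+g_0$ almost everywhere, for a constant matrix $M$ and a constant vector $g_0$. Comparing the coefficients of $z$ and of $z'$ gives

$$H(x)^T=\bar Y(c)M=H(x')^T$$

for almost every $(x,x')$. By continuity $H$ is constant, so $h$ is affine. ∎
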